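# How many Rademacher observations does it take to reconstruct a binary dataset?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Rademacher observation (rado) is the sum of the label-signed examples in a hidden, uniformly random subset of a dataset. We ask how many independent rados are needed to reconstruct, up to sign, $m$ examples with $d$ features in $\{-1,1\}$.

Suppose first that the features are uniformly random and $d=m^{\alpha+o(1)}$, where $0<\alpha<1/2$ and $1/\alpha$ is not an odd integer. Let $k$ be the least even integer above $1+1/\alpha$, and let $N=m^k/d^{k-1}$. With $o(N)$ rados, only a vanishing fraction of the examples can be approximated. With $\omega(N)$ rados, every example is recovered up to $o(d)$ errors. Exact recovery takes $\Theta(N\log m)$ rados. The attacks attaining these bounds take time exponential in $d$.

For worst-case data with $d\ge\log_2 m$, exact recovery takes $m^{\log_2 m\pm O(\log\log m)}$ rados, up to a factor $\log d$. This attack runs in time linear in the number of rados and polynomial in $m$ and $d$. All lower bounds are unconditional and require no added noise.

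## Technical Field

This paper concerns the privacy of learning from transformed data, and in particular the recovery of a training sample from random sums of its examples.

## Background Art

In the scheme of [1, 2], a data holder keeps a sample $\mathcal S=\{(x_i,y_i),\ i\in[m]\}$, with labels $y_i\in\{-1,1\}$, and gives the learner rados

$$\pi_\sigma\doteq\frac12\sum_{i}(\sigma_i+y_i)\,x_i,\qquad \sigma\in\{-1,1\}^m. \tag{1}$$

The signatures $\sigma$ stay secret. The scheme relies on the examples being difficult to recover from the rados. As evidence, [1, 2] show that fitting a small sample to a given list of vectors is NP-hard. That result concerns adversarial lists. It leaves open how many randomly drawn rados a data holder can release before its sample is disclosed.

Lattice attacks on the hidden subset sum problem [3, 4], recently applied to secure aggregation [5], recover the summands when the sums have very high precision. A rado of binary features has only $O(d\log m)$ bits, which is typically far less than $m$. Ciprietti and Glaudo [6] study recovery from the complete list of $2^m$ subset sums.

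A centred rado is also a sample from noiseless independent component analysis, with $m$ sources and $d$ sensors. In the overcomplete case $m>d$, tensor methods give polynomial bounds under algebraic or separation conditions [7, 8], and an exponential lower bound is known in fixed dimension [9]. Optimal rates are known in the square case [10]. We know of no earlier matching upper and lower bounds for an overcomplete model of the kind studied here.

Several of our ingredients are classical:

- The moment estimator is Good's formula for cumulants [11].
- The worst-case attack borrows prefix extension and isolation from population recovery [12].
- The lower bound for random data combines a second-moment expansion in orthogonal polynomials, as in [13], with the redundancy method of [14].

The main new step is to identify, for the exact lattice-valued law of a rado, how much information remains once the low-order moments are known.

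## Disclosure of Results

We take $x_i\in\{-1,1\}^d$, the signed binary setting of [1]. The adversary knows $m$ and $d$, and receives $n$ rados with independent, uniform, hidden signatures. By (1),

$$2\pi_\sigma=\mu+u,\qquad \mu\doteq\sum_i y_ix_i,\qquad u\doteq\sum_i\sigma_ix_i. \tag{2}$$

The law of a rado therefore depends only on $\mu$ and on the multiset $[\mathcal S]$ of the pairs $\{x_i,-x_i\}$. The adversary's target is $[\mathcal S]$.

**Theorem 1 (random data).** *Fix $\alpha\in(0,1/2)$ such that $1/\alpha$ is not an odd integer. Let $k$ be the least even integer above $1+1/\alpha$. Let $m\to\infty$ and $d=m^{\alpha+o(1)}$, and put*

$$N\doteq m^k/d^{k-1}.$$

*Let the $x_i$ be independent and uniform, and let the labels depend on them arbitrarily.*

1. *Suppose $n=o(N)$, and fix $\gamma>0$. Let any adversary output a list of $e^{o(d)}$ vectors of $\{-1,1\}^d$. The expected fraction of indices $i$ for which some listed $v$ has $|\langle v,x_i\rangle|\ge\gamma d$ tends to $0$.*
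2. *Suppose $n/N\to\infty$. With probability $1-o(1)$, an attack outputs $m$ vectors that, after reordering and sign changes, each differ from the corresponding $x_i$ in $o(d)$ coordinates.*
3. *Every adversary outputs $[\mathcal S]$ with probability at most $Cn/(N\log m)+o(1)$. If $n\ge CN\log m$, an attack outputs $[\mathcal S]$ with probability $1-o(1)$.*

*The constant $C$ depends only on $\alpha$. Both attacks take time $2^{O(d)}n$.*

The threshold is discontinuous in $\alpha$:

| range of $\alpha$ | $k$ | $N$ |
|---|---|---|
| $(1/3,\,1/2)$ | 4 | $m^4/d^3$ |
| $(1/5,\,1/3)$ | 6 | $m^6/d^5$ |
| $(1/7,\,1/5)$ | 8 | $m^8/d^7$ |

For instance, as $d$ crosses $m^{1/3}$, the threshold falls from about $m^{13/3}$ to about $m^3$.

The reason is as follows. The sample holds $md$ bits. Its moments of order at most $k-2$ hold only $O(d^{k-2}\log m)=o(md)$ bits, even when known exactly. Once they are known, we show that a rado carries $O(d^k/m^{k-1})$ further bits. The ratio of $md$ to this quantity is $N$.

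**Theorem 2 (arbitrary data).** *There is an absolute constant $C$ such that the following hold for large $m$.*

1. *For every $d\ge2$ and every $\mathcal S$, an attack given $n\ge m^{\log_2m+C\log\log m}\log d$ rados outputs $[\mathcal S]$ with probability at least $1-1/m$, in time $n\cdot\mathrm{poly}(m,d)$.*
2. *For every $d\ge\log_2m$, there are samples $\mathcal S_+,\mathcal S_-$ such that $[\mathcal S_+]$ and $[\mathcal S_-]$ differ in at least $m/3$ entries, while for $n\le m^{\log_2m-C\log\log m}$ the two laws of $n$ rados are at total variation distance $o(1)$.*

Remarks:

- If the sample is strictly linearly separable, exact recovery also yields the edge vectors $y_ix_i$. First, $\mu$ is found by rounding the mean of $O(m\log(dm))$ doubled rados. Given representatives $v_i=\pm x_i$, solve $\sum_i s_iv_i=\mu$ over $s\in[-1,1]^m$. For a separator $\theta$ we have $\langle\theta,\mu\rangle=\sum_i|\langle\theta,v_i\rangle|$, which forces $s_iv_i=y_ix_i$. This is Chow's argument [15].
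- The lower bounds do not give differential privacy. An adversary who knows all examples but one reads the last edge vector from $\mu$.

## Detailed Description

### Notation and standard tools

We write $x^A\doteq\prod_{j\in A}x_j$, $p_A\doteq\sum_ix_i^A$ and $\Gamma\doteq\sum_ix_ix_i^\top$. The array of all features is $X$. Constants $C,c>0$ may change from line to line, and in the proof of Theorem 1 they may depend on $\alpha$. We use Hoeffding's inequality and the following facts.

- **Hypercontractivity** [15, Theorem 9.21]. A polynomial $f$ of degree at most $T$ in independent uniform signs satisfies $\|f\|_q\le(q-1)^{T/2}\|f\|_2$ for $q\ge2$. By Minkowski's inequality, its coefficients may lie in a Hilbert space.
- **Bernstein's inequality** [16]. A sum of independent centred variables, bounded by $b$ and with total variance $V$, has modulus at most $C(\sqrt{Vt}+bt)$ with probability at least $1-2e^{-t}$.
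- **Random sign matrices** [16, Theorem 4.6.1]. A $p\times q$ matrix of independent uniform signs has norm at most $\sqrt p+C(\sqrt q+t)$ with probability at least $1-2e^{-t^2}$.
- **Median of means** [17]. From $n$ independent copies of a real variable of variance at most $V$, and for $1\le t\le n/16$, the mean can be estimated within $C\sqrt{Vt/n}$ with probability at least $1-e^{-t}$. We call $t$ the *level*.
- **Fano's inequality.** Let two variables have mutual information $I$. If an event has probability at most $p_0$ when they are made independent, then its true probability is at most $(I+\log2)/\log(1/p_0)$. The same holds conditionally on a third variable.

### Estimating moments from rados

Write $\log\cosh s=\sum_r\kappa_rs^r/r!$. For even $r\ge2$, $\kappa_r$ is a signed tangent number, hence a nonzero integer.

**Lemma 3.** *Let $r\ge2$ be even and let $\omega$ be a primitive $r$-th root of unity. From independent rados $\pi^{(1)},\dots,\pi^{(r)}$, form $z\doteq2\sum_t\omega^t\pi^{(t)}$. For all $v_1,\dots,v_r\in\mathbb R^d$,*

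$$\mathbb E\prod_l\langle v_l,z\rangle=r\kappa_r\sum_i\prod_l\langle v_l,x_i\rangle,\qquad \mathbb E\prod_l|\langle v_l,z\rangle|^2\le(2r^2)^r\prod_lv_l^\top\Gamma v_l. \tag{3}$$

*Here $\langle\cdot,\cdot\rangle$ is bilinear.*

*Proof.* Since $\sum_t\omega^t=0$, we have $z=\sum_i\zeta_ix_i$ with independent $\zeta_i=\sum_t\omega^t\sigma_i^{(t)}$. Moreover,

$$\mathbb Ee^{s\zeta_i}=\prod_t\cosh(s\omega^t)=\exp\big(r\kappa_rs^r/r!+O(s^{2r})\big).$$

So $\mathbb E\zeta_i^j=0$ for $0<j<r$, and $\mathbb E\zeta_i^r=r\kappa_r$. Expanding the product proves the identity. Hypercontractivity gives $\|\langle v,z\rangle\|_{2r}^2\le2r^2\,v^\top\Gamma v$, and Hölder's inequality gives the bound. ∎

Taking real parts and dividing by $r\kappa_r$ yields unbiased estimators of the moments of order $r$.

### The case of random data: the attacks

We use $k\ge4$, $d=o(m)$ and $m\log m=o(d^{k-1})$. Put

$$\tau\doteq d^{5/8},\qquad \delta\doteq2^{-k-1},\qquad \varphi(t)\doteq t^k\,\mathbf 1[|t|\le\tau].$$

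For uniform $x$, the number $b\doteq\mathbb E\varphi(\langle x,v\rangle)$ is the same for all $v\in\{-1,1\}^d$. On such $v$, define

$$f(v)\doteq\sum_i\langle x_i,v\rangle^k-mb.$$

**Lemma 4.** *With probability $1-o(1)$, we have $\|\Gamma\|\le2m$ and $|\langle x_i,x_j\rangle|\le\tau/2$ for all $i\ne j$, and the following hold uniformly in $i$ and $v$.*

*(a) $f(\pm x_i)=(1+o(1))d^k$.*

*(b) $f(v)\le(1+o(1))\,d^2\max_j|\langle x_j,v\rangle|^{k-2}+o(d^k)$.*

*(c) If $v$ is at Hamming distance $h\in[1,\delta d]$ from $x_i$, then $f(x_i)-f(v)\ge hd^{k-1}$.*

*Proof.* The first two assertions follow from the matrix bound and Hoeffding's inequality. The matrix bound and a union bound also give $\|\sum_{j\in I}x_jx_j^\top\|\le(1+o(1))d$ for all sets with $|I|\le3d^{3/4}$.

Let $I(v)\doteq\{j:|\langle x_j,v\rangle|>\tau\}$. Then $|I(v)|<3d^{3/4}$. Otherwise, $\lfloor3d^{3/4}\rfloor$ of its indices would have $\sum\langle x_j,v\rangle^2\ge(3-o(1))d^2$, contradicting the preceding bound. Hence

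$$\sum_{j\in I(v)}\langle x_j,w\rangle^2\le(1+o(1))\,d\,\|w\|_2^2\qquad\text{for all }w\in\mathbb R^d. \tag{4}$$

Write $f=f_0+f_1$, where

$$f_0(v)\doteq\sum_j\big(\varphi(\langle x_j,v\rangle)-b\big),\qquad f_1(v)\doteq\sum_{j\in I(v)}\langle x_j,v\rangle^k.$$

Bernstein's inequality with $t=d$ and a union bound give

$$\max_v|f_0(v)|\le C\big(\sqrt{md^{k+1}}+d\tau^k\big)=o(d^k).$$

Now (a) follows from $I(\pm x_i)=\{i\}$, and (b) follows from (4) with $w=v$.

For (c), fix $i$ and a set of $h$ coordinates, and let $v$ be $x_i$ with those coordinates flipped. Given $x_i$, the variables

$$\varphi(\langle x_j,v\rangle)-\varphi(\langle x_j,x_i\rangle),\qquad j\ne i,$$

are independent, centred and bounded by $\tau^k$. Each has variance at most $Chd^{k-1}$. Indeed, this holds without truncation by Hölder's inequality and hypercontractivity, and truncation matters only with probability $e^{-cd^{1/4}}$.

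Apply Bernstein's inequality with $t=3h\log(md)$, and take a union bound over $i$, $h$ and the flipped set. The term $j=i$ is at most $\tau^k$. This gives

$$|f_0(v)-f_0(x_i)|\le Ch\big(\sqrt{md^{k-1}\log m}+\tau^k\log m\big)=o(hd^{k-1}).$$

For $j\in I(v)\setminus\{i\}$ we have $|\langle x_j,v\rangle|\le2|\langle x_j,v-x_i\rangle|\le4h$. By (4) with $w=v-x_i$, these indices contribute to $f_1(v)$ at most

$$2^k(2h)^{k-2}\cdot8hd\le2^{2k+1}\delta^2hd^{k-1}=hd^{k-1}/2.$$

Finally, $d^k-(d-2h)^k\ge2hd^{k-1}$. Together these bounds prove (c). ∎

The attack uses Lemma 3 with $r=k$, on $\lfloor n/k\rfloor$ disjoint groups of rados.

> Step 1: for each $v\in\{-1,1\}^d$, compute a median-of-means estimate $\hat f(v)$ at level $d$.
>
> Step 2: let $V\doteq\{v:\hat f(v)\ge(1-\gamma_m)d^k\}$, where $\gamma_m\to0$ sufficiently slowly.
>
> Step 3 (approximate recovery): return a maximal subset of $V$ in which distinct elements satisfy $|\langle v,v'\rangle|\le d/2$.
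>
> Step 3′ (exact recovery): for each ordered pair $v,v'$ at distance $h\in[1,\delta d]$, estimate $f(v)-f(v')$ by median of means at level $3h\log(md)$. Return the $v\in V$ for which all these estimates are positive.

*Proof of the upper bounds in Theorem 1.* Condition on the event of Lemma 4. The estimator in Step 1 has variance at most $C(md)^k$. So, with probability $1-o(1)$,

$$\max_v|\hat f(v)-f(v)|\le Cd^k\sqrt{N/n}.$$

Suppose $n/N\to\infty$. By (a), $V$ contains every $\pm x_i$. By (b), every element of $V$ is within distance $o(d)$ of some $\pm x_i$. Distinct examples are nearly orthogonal, so Step 3 returns exactly one vector for each example. This proves part 2.

For Step 3′, factor $\langle v-v',z\rangle$ out of $\langle v,z\rangle^k-\langle v',z\rangle^k$. By (3), the variance is at most $C\,mh\,(md)^{k-1}$. The estimation error is therefore at most

$$Chd^{k-1}\sqrt{N\log m/n}.$$

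With probability $1-o(1)$, this holds for all pairs having some $\pm x_i$ as an endpoint. When $n\ge CN\log m$ for a large enough $C$, the error is below $hd^{k-1}$. By (c) and the evenness of $f$, every $\pm x_i$ is returned, and every other element of $V$ loses against the $\pm x_i$ near it. ∎

### The case of random data: the law of a rado

Put $\beta\doteq(1/2-\alpha)/3$, so that $d\le m^{1/2-2\beta}$ for large $m$. Fix $T\doteq\lceil k/\beta\rceil$. Let $P$ be the law of $u$ in (2), given $X$. We first show that $P$ is described, up to a negligible error, by a polynomial of degree $T$.

Let $\varepsilon\in\{-1,1\}^m$ be uniform, with sum $s$. For $0\le a\le m$, let $\psi_a(s)$ be the average of $\varepsilon^A$ over the sets $A\subseteq[m]$ of size $a$. This normalised Krawtchouk polynomial has degree $a$. With $\chi\doteq\psi_m=\prod_i\varepsilon_i$, we have

$$|\psi_a|\le1,\qquad \mathbb E\,\psi_a\psi_{a'}=\mathbf 1[a=a']\Big/\binom ma,\qquad \psi_{m-a}=\chi\psi_a.$$

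Let $P_0$ be the law of $d$ independent copies of $s$. For a multi-index $\mathbf a\in\{0,\dots,m\}^d$, put

$$|\mathbf a|\doteq\sum_ja_j,\qquad \Psi_{\mathbf a}(u)\doteq\prod_j\psi_{a_j}(u_j),\qquad B_{\mathbf a}\doteq\prod_j\binom m{a_j}.$$

The functions $\sqrt{B_{\mathbf a}}\,\Psi_{\mathbf a}$ form an orthonormal basis of $L^2(P_0)$. Thus $dP/dP_0=\sum_{\mathbf a}F_{\mathbf a}\Psi_{\mathbf a}$, where $F_{\mathbf a}\doteq B_{\mathbf a}\mathbb E_P\Psi_{\mathbf a}$. The generating function of these coefficients factors over the examples:

$$F(w)\doteq\sum_{\mathbf a}F_{\mathbf a}w^{\mathbf a}=\mathbb E_\sigma\prod_{i,j}(1+\sigma_ix_{ij}w_j)=\prod_ig(x_{i1}w_1,\dots,x_{id}w_d), \tag{5}$$

where $g(w)\doteq\sum_{|A|\text{ even}}w^A$.

The support of $P$ obeys a parity constraint. With $\rho_j\doteq\prod_ix_{ij}$, we always have $\chi(u_j)=\rho_j\prod_i\sigma_i$. Let $R$ be $P_0$ conditioned on $(\chi(u_j))_j=\pm\rho$, an event of probability $2^{1-d}$. Then

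$$\frac{dR}{dP_0}=\sum_{|J|\text{ even}}\ \prod_{j\in J}\rho_j\chi(u_j).$$

So every polynomial in $u$ of degree below $m$ has the same mean under $R$ as under $P_0$.

Put $\ell\doteq dP/dR$ and $\ell_T\doteq\sum_{|\mathbf a|\le T}F_{\mathbf a}\Psi_{\mathbf a}$. It follows that $\ell_T$ is the orthogonal projection of $\ell$ in $L^2(R)$ onto the polynomials of degree at most $T$, and that

$$\|\ell\|_R^2=2^{1-d}\sum_{\mathbf a}\frac{F_{\mathbf a}^2}{B_{\mathbf a}},\qquad \|\ell_T\|_R^2=\sum_{|\mathbf a|\le T}\frac{F_{\mathbf a}^2}{B_{\mathbf a}}. \tag{6}$$

**Lemma 5.** $\mathbb E_X\|\ell-\ell_T\|_R^2\le Cm^{-k}$.

*Proof.* By (5), $F_{\mathbf a}$ is a sum of distinct monomials in the entries of $X$. There is one monomial for each tuple of sets $A_1,\dots,A_d\subseteq[m]$ with sizes $a_j$ and empty symmetric difference. Therefore

$$\mathbb E_XF_{\mathbf a}^2/B_{\mathbf a}=\mathbb E_s\prod_j\psi_{a_j}(s),$$

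with the same $s$ in all factors. Define

$$U\doteq\sum_{a<m/2}\psi_a(s)+\tfrac12\psi_{m/2}(s),\qquad W\doteq\sum_{|\mathbf a|\le T}\prod_j\psi_{a_j}(s),$$

omitting the last term of $U$ when $m$ is odd. Then $\sum_a\psi_a=(1+\chi)U$. Also $\mathbb E\chi W=0$, since $W$ has degree below $m$. Using $(1+\chi)^d=2^{d-1}(1+\chi)$ in (6), we obtain

$$\mathbb E_X\|\ell-\ell_T\|_R^2=\mathbb E\big[(1+\chi)(U^d-W)\big]. \tag{7}$$

*A moment bound.* Let $h\doteq(m-s)/2$. The beta integral for $1/\binom ma$ gives

$$\sum_a\psi_a=(m+1)\int_0^1\prod_i(1-t+t\varepsilon_i)\,dt=(m+1)\int_0^1(1-2t)^h\,dt.$$

On the event $\chi=1$, $h$ is even, so $U=(m+1)/(m-s+2)$. This is at most $e^{2|s|/m}$ when $s\le m/2$, and it is always at most $m$. Hence

$$\mathbb E(1+\chi)U^{2d}\le4e^{8d^2/m}+2m^{2d}e^{-m/8}\le C. \tag{8}$$

*A typical event.* Put $\lambda\doteq m^{\beta-1/2}$. For any fixed $L$, with probability at least $1-m^{-L}$,

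$$|\psi_a|\le\lambda^a\quad(1\le a\le T),\qquad \sum_{T<a\le m/2}|\psi_a|\le2\lambda^{T+1}. \tag{9}$$

To see this, choose a large constant $a_0$. For each $1\le a\le a_0$, hypercontractivity gives $\|\psi_a\|_q=O(m^{-a/2})$ for every fixed $q$. By Markov's inequality, $|\psi_a|\le\lambda^a$ then fails with probability smaller than any fixed power of $1/m$. The terms with $a_0<a\le m/2$ have total expected modulus at most $m\binom m{a_0}^{-1/2}$, and Markov's inequality handles them once $a_0$ is large.

On (9), $|U^d-W|$ is at most the sum of $\prod_j|\psi_{a_j}|$ over $|\mathbf a|>T$ with all $a_j\le m/2$. Each such $\mathbf a$ has $\sum_j\min(a_j,T+1)>T$. Since $m^\beta\lambda\le1/d$,

$$|U^d-W|\le m^{-\beta T}\Big(1+\sum_{a=1}^T(m^\beta\lambda)^a+2(m^\beta\lambda)^{T+1}\Big)^d\le Cm^{-k}.$$

Off (9), use Cauchy–Schwarz with (8), together with $|W|\le(d+1)^T$. For large $L$, this part of (7) is also $O(m^{-k})$. ∎

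### The case of random data: the information in a rado

Fix $\eta\in[1/m,1/2]$. Let $X^\circ$ be obtained from $X$ by flipping each entry independently with probability $\eta$. We give $X^\circ$ to the adversary as a hint. At $\eta=1/2$ the hint is useless.

**Lemma 6.** *There are an event $\mathcal G$, determined by $(X,X^\circ)$ and of probability at least $1-m^{-2}$, and a law $Q$, determined by $X^\circ$, $\rho$ and the moments $p_A$ with $|A|\le k-2$, such that*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(P\|Q)\big]\le C\eta\,d^k/m^{k-1}.$$

*Proof.* Work with power series in $w$ modulo terms of degree above $T$, under the norm

$$\|H\|^2\doteq\sum_{|\mathbf a|\le T}H_{\mathbf a}^2\,m^{-|\mathbf a|}.$$

Since $B_{\mathbf a}\asymp m^{|\mathbf a|}$ in this range, $\|H\|\asymp\|\sum_{\mathbf a}H_{\mathbf a}\Psi_{\mathbf a}\|_R$. Each coefficient of a product is a sum of at most $2^T$ terms, so $\|HH'\|\le2^{T/2}\|H\|\,\|H'\|$.

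Write $\log g(w)=\sum_{\mathbf a}c_{\mathbf a}w^{\mathbf a}$. The coefficient $c_{\mathbf a}$ involves at most $T$ of the variables, so $|c_{\mathbf a}|\le C$. It vanishes unless $|\mathbf a|$ is even and positive, and it vanishes on the monomials $w_j^2$. Let $o(\mathbf a)$ be the set of $j$ for which $a_j$ is odd. By (5),

$$\log F=\sum_{\mathbf a}c_{\mathbf a}\,p_{o(\mathbf a)}\,w^{\mathbf a}=G+D,$$

where $G$ collects the terms with $|o(\mathbf a)|\le k-2$, and $D$ those with $|o(\mathbf a)|\ge k$. Let $D^\circ$ be $D$ computed from the moments $p^\circ_A$ of $X^\circ$.

For nonempty $A$ with $|A|\le T$, we have $\mathbb Ep_A^2=m$ and $\mathbb E(p_A-p_A^\circ)^2\le4T\eta m$. At most $d^t$ multi-indices have degree $t$. At most $d^{t/2}$ of them have $o(\mathbf a)=\emptyset$; for these $p_\emptyset=m$, and $c_{\mathbf a}\ne0$ requires $t\ge4$. Summing over degrees gives

$$\mathbb E\|D-D^\circ\|^2\le\frac{C\eta\,d^k}{m^{k-1}},\qquad \mathbb E\|G\|^2+\mathbb E\|D\|^2+\mathbb E\|D^\circ\|^2\le\frac{Cd^2}{m}\le Cm^{-4\beta}. \tag{10}$$

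Let $\mathcal G$ be the event that $\|G\|$, $\|D\|$ and $\|D^\circ\|$ are all at most $m^{-\beta}$. Each of these series is a polynomial of degree at most $T$ in uniform signs. Hypercontractivity and (10) therefore give $\Pr(\mathcal G)\ge1-m^{-2}$.

Define

$$\tilde\ell\doteq\sum_{|\mathbf a|\le T}\big(e^{G+D^\circ}\big)_{\mathbf a}\Psi_{\mathbf a},\qquad \tilde\ell_+\doteq\max(\tilde\ell,1/2),\qquad dQ\propto\tilde\ell_+\,dR.$$

This $Q$ depends only on the permitted quantities. On $\mathcal G$, the product inequality gives

$$\|\ell_T-\tilde\ell\|_R\le C\|D-D^\circ\|,\qquad \|\tilde\ell-1\|_R\le Cm^{-\beta}.$$

Pointwise, $0\le\tilde\ell_+-\tilde\ell\le(2|\tilde\ell-1|)^T$. The polynomial $(\tilde\ell-1)^{2T}$ has degree below $m$, so its mean under $R$ equals its mean under $P_0$. Under $P_0$, $\tilde\ell$ has degree at most $T$ in $md$ uniform signs. Hypercontractivity yields $\|\tilde\ell_+-\tilde\ell\|_R^2\le Cm^{-k}$ on $\mathcal G$.

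Let $Z\doteq\mathbb E_R\tilde\ell_+$. Using $\log t\le t-1$ twice,

$$\mathrm{KL}(P\|Q)\le\mathbb E_R\frac{\ell^2}{\tilde\ell_+}-2+Z=\mathbb E_R\frac{(\ell-\tilde\ell_+)^2}{\tilde\ell_+}\le2\|\ell-\tilde\ell_+\|_R^2.$$

Lemma 5 and (10) now bound $\mathbb E[\mathbf 1_{\mathcal G}\mathrm{KL}(P\|Q)]$ by $C\eta d^k/m^{k-1}+Cm^{-k}$. The second term is absorbed because $\eta\ge1/m$. ∎

*Proof of the lower bounds in Theorem 1.* Let $\Pi$ denote the $n$ rados. Reveal in addition

$$\Xi\doteq\big(\mu,\ \rho,\ (p_A)_{|A|\le k-2},\ \mathbf 1_{\mathcal G}\big),$$

which has entropy at most $Cd^{k-2}\log m$. Given $(X,X^\circ,\Xi)$, the centred rados are independent with law $P$.

Mutual information is at most the average divergence from any fixed reference law. On $\mathcal G$ we use the reference $Q^{\otimes n}$, which is a function of $(X^\circ,\Xi)$. Off $\mathcal G$, the information is at most the entropy $md\log2$ of $X$. Lemma 6 gives

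$$I(X;\Pi\mid X^\circ)\le Cd^{k-2}\log m+C\eta\,md\,\frac nN. \tag{11}$$

The choice of $k$, and the assumption that $1/\alpha$ is not an odd integer, give $(k-3)\alpha<1$.

*Part 1.* Take $\eta=1/2$ and $n=o(N)$. Then (11) gives $I(X;\Pi)=o(md)$. The $x_i$ are independent, so $\sum_iI(x_i;\Pi)=o(md)$. If a list of size $e^{o(d)}$ were independent of $x_i$, it would contain a $v$ with $|\langle v,x_i\rangle|\ge\gamma d$ with probability at most $e^{-\gamma^2d/2+o(d)}$. Apply Fano's inequality for each $i$ and average.

*Part 3.* Take $\eta=m^{-\nu}$ with $\nu\doteq(1-(k-3)\alpha)/2$. The first term of (11) is then $o(\eta md)$. With probability $1-o(1)$, the following all hold:

- each $x_i^\circ$ is within distance $d/8$ of $x_i$;
- $|\langle x_i,x_j\rangle|\le d/4$ for all $i\neq j$;
- at least $\eta md/2$ entries were flipped.

Under the first two conditions, $[\mathcal S]$ and $X^\circ$ determine $X$ by nearest-neighbour matching. An adversary's guess of $[\mathcal S]$ thus yields a guess $\hat X$ of $X$.

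Given $X^\circ$, any fixed array at distance at least $\eta md/2$ from it equals $X$ with probability at most $\eta^{\eta md/2}$. Apply Fano's inequality, conditionally on $X^\circ$, to the event that $\hat X=X$ and at least $\eta md/2$ entries were flipped. The success probability is at most

$$\frac{I(X;\Pi\mid X^\circ)+\log2}{(\eta md/2)\,\nu\log m}+o(1)\le\frac{Cn}{N\log m}+o(1).\qquad∎$$

### The case of arbitrary data: the attack

*Proof of Theorem 2, part 1.* Let $|A|=r$ be even, with $2\le r\le\log_2m+2$. Apply Lemma 3 with coordinate vectors. It gives an unbiased estimator of the integer $p_A$ with variance at most

$$(2r^2m)^r\le m^{\log_2m+O(\log\log m)}.$$

With the stated $n$, median of means and rounding return $p_A$ exactly, except with probability $1/(dm^3)$.

Normalise $\tilde x_i\doteq x_{i1}x_i$. The multiset of the $\tilde x_i$ determines $[\mathcal S]$. For $A\subseteq\{2,\dots,d\}$, the moment $\sum_i\tilde x_i^A$ equals $p_A$ if $|A|$ is even, and $p_{A\cup\{1\}}$ otherwise.

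We recover the $\tilde x_i$ one coordinate at a time. Suppose their prefixes of length $j$ are known with multiplicities. It suffices to find, for each prefix $v$ that occurs, the sum $\Delta(v)$ of $\tilde x_{i,j+1}$ over the examples with that prefix.

> Step 1: let $\mathcal U$ be the set of prefixes whose $\Delta$ is still unknown.
>
> Step 2: choose a coordinate on which the elements of $\mathcal U$ disagree, and keep those carrying the less frequent value. Repeat on the kept elements until one prefix $v$ remains. Let $J$ be the set of chosen coordinates, so that $|J|\le\log_2m$.
>
> Step 3: compute
> $$\sum_i\tilde x_{i,j+1}\prod_{l\in J}\frac{1+v_l\tilde x_{il}}2$$
> by expanding it into at most $m$ moments.
>
> Step 4: subtract the known values $\Delta(v')$ of the prefixes outside $\mathcal U$ that agree with $v$ on $J$. The result is $\Delta(v)$. Return to Step 1 if any prefix remains.

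The attack asks for at most $dm^2$ moments, each of even order at most $\log_2m+2$. As long as all answers are correct, the queries follow a fixed list determined by $\mathcal S$. A union bound over that list completes the proof. ∎

### The case of arbitrary data: two indistinguishable samples

The construction hides a parity behind binomial noise, and the noise is supplied by other examples of the sample. Put

$$r\doteq\lfloor\log_2m-8\log_2\log_2m\rfloor,\qquad K\doteq2^{r-1},\qquad L\doteq\Big\lfloor\frac m{4(r+1)}\Big\rfloor,\qquad M\doteq\lfloor L/4\rfloor.$$

Then $M\asymp m/\log m$ and $K\le CM/\log^7m$.

Let $\mathcal B_+$ and $\mathcal B_-$ be the sets of vectors $(1,b)$, with $b\in\{0,1\}^r$ of even and odd weight respectively. Each has $K$ elements. Let $Y_\pm$ be the sum of a uniformly random subset of $\mathcal B_\pm$, minus the common mean $(K/2,K/4,\dots,K/4)$, which is an integer vector.

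Let $\mathsf b$ be the law of $r+1$ independent $\mathrm{Bin}(M,1/2)$ variables, and let $P_\pm$ be the law of $Y_\pm$ convolved with $\mathsf b$. Write $\mathrm H^2(P,P')\doteq\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2$.

**Lemma 7.** $\mathrm H^2(P_+,P_-)\le m^{-\log_2m+O(\log\log m)}$.

*Proof.* Consider the box of integer points $y$ with $|y_j-M/2|\le4\sqrt M\log m$ for all $j$. By Hoeffding's inequality, each of $P_\pm$ gives its complement mass at most $2(r+1)e^{-16\log^2m}$. Fix $y$ in the box.

*A lower bound on $P_+(y)$.* With probability at least $1/2$, $\|Y_+\|_\infty\le\sqrt{K\log m}$. In the relevant range, consecutive binomial probabilities have ratio $\exp(O(\log m/\sqrt M))$. Since $(r+1)\sqrt{K\log m}\cdot\log m/\sqrt M=o(1)$, we get $P_+(y)\ge c\,\mathsf b(y)$.

*The moment generating functions.* Let $\Phi_\pm(w)\doteq\mathbb Ee^{\langle w,Y_\pm\rangle}$ for $w=(w_0,\dots,w_r)\in\mathbb C^{r+1}$. The function $\Lambda(t)\doteq\log((1+e^t)/2)$ is analytic for $|t|<\pi$. For $\|w\|_1\le1$,

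$$\log\frac{\Phi_+(w)}{\Phi_-(w)}=\sum_{b\in\{0,1\}^r}(-1)^{|b|}\Lambda\Big(w_0+\sum_{j=1}^rb_jw_j\Big).$$

This is an $r$-fold finite difference. It equals $\pm\prod_{j=1}^rw_j$ times an average of $\Lambda^{(r)}$ over the unit disc. By Cauchy's estimate,

$$\big|\log(\Phi_+(w)/\Phi_-(w))\big|\le C\,r!\,\|w\|_\infty^r. \tag{12}$$

*Tilting.* Put $\theta_j\doteq\log(y_j/(M-y_j))$, so that $\|\theta\|_\infty\le C\log m/\sqrt M$. Tilting $\mathsf b$ by $\theta$ gives a product $\mathsf b_\theta$ of binomials with mean $y$. It satisfies $\mathsf b_\theta(y)\ge(c/\sqrt M)^{r+1}$, and its characteristic function has modulus at most $e^{-cM\|\xi\|_2^2}$ on $[-\pi,\pi]^{r+1}$. Fourier inversion of the tilted measures gives

$$|P_+(y)-P_-(y)|\le\mathsf b(y)\,(C\sqrt M)^{r+1}\int_{[-\pi,\pi]^{r+1}}\big|(\Phi_+-\Phi_-)(\theta+\mathrm i\xi)\big|\,e^{-cM\|\xi\|_2^2}\,d\xi. \tag{13}$$

For every $\xi$,

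$$|\Phi_\pm(\theta+\mathrm i\xi)|\le\Phi_\pm(\theta)\le e^{K\|\theta\|_1^2/8}\le C.$$

The prefactor $(C\sqrt M)^{r+1}$ is $e^{O(\log^2m)}$. So, for a large constant $C_1$, the region $\|\xi\|_\infty>C_1\log m/\sqrt M$ contributes at most $\mathsf b(y)M^{-r}$ to (13). On the remaining region (12) applies, and the Gaussian integrates to at most $(C/\sqrt M)^{r+1}$. Hence

$$|P_+(y)-P_-(y)|\le\mathsf b(y)\,(Cr\log m)^{r+1}M^{-r/2}.$$

Sum $(P_+-P_-)^2/P_+$ over the box and add the mass outside it. This gives

$$\mathrm H^2(P_+,P_-)\le(Cr\log m)^{2r+2}M^{-r}+4(r+1)e^{-16\log^2m}.$$

Both $r$ and $\log_2M$ equal $\log_2m-O(\log\log m)$, which proves the lemma. ∎

*Proof of Theorem 2, part 2.* Identify $(1,b)$ with the sign vector $(1,1-2b_1,\dots,1-2b_r,1,\dots,1)$ of length $d$. This is the restriction of an injective linear map, so we may compute rados in the coordinates $(1,b)$. Give every example the label $+1$.

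Let $\mathcal S_\pm$ contain $t\doteq\lfloor m/(2K)\rfloor$ copies of $\mathcal B_\pm$, together with common padding. The padding has $L$ pairs $\{(1,0),(1,e_j)\}$ for each $j\in[r]$. The remaining examples, at least $2L$ of them, are copies of $(1,0)$. The multisets $[\mathcal S_\pm]$ differ in $tK\ge m/3$ entries.

A pair with exactly one selected member contributes $(1,0)$ plus a fair bit times $(0,e_j)$. Except with probability $re^{-L/8}$, at least $M$ pairs of each type have exactly one selected member. Conditionally on which pairs these are, the padding contributes a variable of law $\mathsf b$ plus an independent remainder. Its first coordinate is supplied by $M$ of the unpaired copies of $(1,0)$.

The quantity $\mathrm H^2$ is jointly convex and does not increase under convolution. Replacing one copy of $\mathcal B_+$ by $\mathcal B_-$ therefore changes the law of a rado by at most $\mathrm H^2(P_+,P_-)+2re^{-L/8}$ in squared Hellinger distance.

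By the triangle inequality over the $t$ replacements, and subadditivity over independent rados, the laws of $n$ rados have squared Hellinger distance at most

$$nt^2\,m^{-\log_2m+O(\log\log m)}.$$

This is $o(1)$ for the stated $n$, and total variation distance is at most Hellinger distance. ∎

### Computational complexity results

The attack of Theorem 2 uses only $\mathrm{poly}(m,d)$ operations per rado. For random data, more rados than in Theorem 1 allow polynomial time. This follows from the classical method of simultaneous diagonalisation [7, 18], and we include it for completeness.

**Proposition 8.** *Let the $x_i$ be independent and uniform, with $d=m^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$. Then $[\mathcal S]$ can be recovered with probability $1-o(1)$ using $m^{O(1/\alpha)}$ rados and time.*

*Proof.* Let $r$ be the least even integer above $3/\alpha$, and put $t_i\doteq x_i^{\otimes r}$. With probability $1-o(1)$, $|\langle x_i,x_j\rangle|\le d^{5/8}$ for all $i\ne j$. The Gram matrix of the $t_i$ is then strictly diagonally dominant, so the $t_i$ are linearly independent.

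By Lemma 3 and rounding, $O(m^{2r+2}\log m)$ rados give all matrices $M_j\doteq\sum_ix_{i1}x_{ij}\,t_it_i^\top$ exactly. Let $M_1^+$ be the pseudoinverse of $M_1$. On the span of the $t_i$, the operator $M_jM_1^+$ has eigenvectors $t_i$ with eigenvalues $x_{i1}x_{ij}$. Splitting this span successively into joint eigenspaces, by rational linear algebra, yields the distinct vectors $x_{i1}x_i$. ∎

## Claims

For features in $\{-1,1\}^d$, independent uniform hidden signatures, and recovery up to sign, we have proved the following.

1. For uniformly random features with $d=m^{\alpha+o(1)}$, $0<\alpha<1/2$ and $1/\alpha$ not an odd integer, the threshold for approximate reconstruction has order $m^k/d^{k-1}$. The threshold for exact reconstruction is larger by a factor of order $\log m$.
2. For worst-case features with $d\ge\log_2m$, exact reconstruction takes $m^{\log_2m\pm O(\log\log m)}$ rados, up to a factor $\log d$.

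We do not determine the threshold for random data when $\alpha\ge1/2$, or at the jumps $\alpha=1/3,1/5,\dots$. We also leave open whether the thresholds of claim 1 can be reached in polynomial time.
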